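# Sharp Accuracy Limits of Discounted Proximal ADMM on One Problem from Almost Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with bounded local sets and shared linear constraints can be coordinated by a proximal ADMM that discounts its multiplier. For nonconvex objectives, Yang, Jia, Xu, Guan and Spanos obtain only approximate stationary points in this way. This paper asks whether better tuning, a vanishing discount or a random start can remove the error. We answer with one explicit problem with four agents and eleven variables. It has a quadratic objective, convex local sets, a Slater point and a single stationary point, at which quadratic growth holds. We run the method with Euclidean proximal terms. Fix any proximal weight $\beta\ge2$, any penalty $\rho\ne3\beta$ and any convergent sequence of discounts. Then, from almost every primal-dual starting point, the stationarity residual has limit superior at least $c/((1+\rho)\beta)$. In particular, the undiscounted method almost never converges. We also treat preset schedules in which $\beta_k\ge 2$ is nondecreasing, $\rho_k<3\beta_k$, and $\log\beta_k/\log k$ has a limit. For these, the error in objective and feasibility is almost never $O(k^{-2-\delta})$ with $\delta>0$. A discount of order $1/\beta$ attains the first bound when $\beta\ge54$ and $1\le\rho\le\beta$, and a doubling schedule attains $O(k^{-2})$.

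## 1. Introduction

Coordination tasks in buildings, power grids and other networked systems often take the form

$$\min_x\ F(x)=g(x)+\sum_i f_i(x_i)\quad\text{s.t.}\quad \sum_iA_ix_i=b,\quad x_i\in X_i. \tag{P}$$

Here $f_i$ and $g$ are smooth and possibly nonconvex, and each $X_i$ is compact and convex. Since every block is constrained, the usual analysis of nonconvex ADMM, which needs a smooth unconstrained last block, does not apply.

Yang et al. [1] therefore multiply the dual variable by $1-\tau$ at each step. Related damping appears in [2, 3, 4]. The discount yields a Lyapunov function, at the cost of a constraint residual $\tau\|\lambda^*\|/\rho$. One may suspect that this cost comes only from the proof. Undamped updates perform well in the experiments of [3], and their convergence is singled out as an open question in [5]. A smoothed method also converges exactly under Slater's condition and a constant rank condition [6].

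**Table 1.** Negative results for nonconvex primal-dual methods.

| Type | Method | Problem | Starting points | Conclusion | Papers |
|---|---|---|---|---|---|
| 1 | Augmented Lagrangian | Quadratic with bounds | Selected | Oscillation (numerical for the proximal version) | [7, 8] |
| 2 | Two-block ADMM | Fixed | Selected | Two-cycles for all large penalties | [9, 10] |
| 3 | Dual-regularized methods | Worst case in a class | Worst case | Iteration lower bounds | [11, 12] |
| 4 | Proximal ADMM | Fixed, one stationary point | Almost all | Sharp accuracy limits | This paper |

Types 1–3 in Table 1 exhibit particular bad runs. They leave room for a theorem saying that, on each fixed problem, large parameters succeed from typical starting points. Indeed, [10, Appendix C] leaves open, for its example, whether each initialization has its own penalty threshold. We rule out such a theorem for the method of [1].

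Two earlier ideas enter the construction. The first is a minimizer with quadratic growth at which no multiplier makes the augmented Lagrangian locally convex, as in Anitescu [13]. The second is that iterative methods avoid unstable fixed points from almost every start [14, 15]. We apply this avoidance to the minimizer itself.

The standard avoidance theorems do not suffice for this. Projections can send a set of positive measure into a stable manifold [16], and our multiplier can drift through a continuum of fixed points. We handle the first difficulty by proving that null sets have null preimages, a property also used in [17]. We handle the second with a barrier function for the multiplier.

Our main contributions, all for the same problem, are as follows.

- For fixed $\beta\ge2$ and $\rho\neq3\beta$, and convergent discounts, almost every run has an error of order at least $1/((1+\rho)\beta)$ infinitely often (Theorem 1). Thus the discount cannot be dropped or sent to zero (Corollary 1).
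- For regularly growing parameters, almost no run has error $O(k^{-2-\delta})$, whatever the discounts (Theorem 2).
- Suitable discounts attain the first order for large $\beta$ and $1\le\rho\le\beta$, and attain the exponent $2$ (Theorem 3).

Section 2 describes the method and the problem. Section 3 proves the lower bounds, Section 4 shows that they are tight, and Section 5 concludes.

## 2. Proximal ADMM

### 2.1 Notations

Norms are Euclidean, $\|x\|_Q^2=x^\top Qx$, and $\mathbf 1$ is a vector of ones. We write $X=\prod_iX_i$ and $Ax=\sum_iA_ix_i$, and $N_X$ is the normal cone. The stationarity residual of [1] is

$$\mathrm{Res}(x,\lambda):=\eta(x,\lambda)+\|Ax-b\|,\qquad \eta(x,\lambda):=\mathrm{dist}\big(0,\nabla F(x)+A^\top\lambda+N_X(x)\big).$$

"Almost every start" refers to Lebesgue measure on the pairs $(x^0,\lambda^0)$ with $x^0\in X$. The letters $c,c',c_1,c_2,\bar c$ denote positive absolute constants. Constants in $O(\cdot)$ are also absolute, except in rates $O(k^{-a})$, where they may depend on the run.

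### 2.2 Algorithm

We study the method of [1] with proximal matrices $B_i=I$, as in its experiments. The parameters may follow a schedule chosen in advance.

**Algorithm 1.** Given $x^0\in X$ and $\lambda^0$, repeat for $k=1,2,\dots$

*Primal update, in parallel:*
$$x_i^k=\arg\min_{x_i\in X_i}\Big\{f_i(x_i)+\langle\nabla_ig(x^{k-1})+A_i^\top\lambda^{k-1},x_i\rangle+\frac{\rho_k}2\Big\|A_ix_i+\sum_{j\ne i}A_jx_j^{k-1}-b\Big\|^2+\frac{\beta_k}2\|x_i-x_i^{k-1}\|^2\Big\}.$$

*Dual update:*
$$\lambda^k=(1-\tau_k)\lambda^{k-1}+\rho_k(Ax^k-b).$$

### 2.3 The problem

Agents $i=1,2,3$ choose $x_i=(v_i,y_i,z_i)$ in the unit ball of $\mathbb R^3$. Agent $0$ chooses $x_0=(y_0,z_0)$ with $\|x_0\|\le1$ and $z_0\ge\frac12$. We set $f_i=0$ and consider

$$\min_{x\in X}\ g(x)=-4z_0^2-z_0\sum_{i=1}^3z_i+\frac12\Big(\sum_{i=1}^3v_i\Big)^2-\sum_{i=1}^3\big(0.55\,v_i^2+0.025\,y_i^2\big)\quad\text{s.t.}\quad z_1=z_2=z_3. \tag{P1}$$

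The constraint is written as $Ax=\big((z_1-z_2)/\sqrt2,\ (z_1+z_2-2z_3)/\sqrt6\big)=0$.

Put $w_0=y_0$ and $w_i=(v_i,y_i)$, so that $w\in\mathbb R^7$ and $z\in\mathbb R^4$. The point $w=0$, $z=(\frac34,0,0,0)$ is feasible and interior to $X$. We have $g=-\frac12z^\top Gz-\frac12w^\top Cw$, where:

- $G$ has eigenvalues $0,0,4\pm\sqrt{19}$, and $h:=G\mathbf 1=(11,1,1,1)$.
- $C$ equals $1.1I-\mathbf 1\mathbf 1^\top$ on $v$, equals $0.05I$ on $(y_1,y_2,y_3)$, and vanishes on $y_0$.

Thus $\nabla g$ is $9$-Lipschitz. When convenient we let $A$ act on $z$ alone. Then $\Pi:=A^\top A$ is the orthogonal projector onto $\{z_0=0,\ z_1+z_2+z_3=0\}$. We write $m^k:=-A^\top\lambda^k\in\operatorname{range}\Pi$.

The bound $z_0\ge\frac12$ can be ignored in the updates. Agent $0$ adds $(Gz)_0/\beta_k>0$ to $z_0$, and the projection of the result onto the unit disc has height at least $z_0$. Hence there are $\mu_i^k\ge0$ with $\mu_i^k(1-\|x_i^k\|^2)=0$ and

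$$(\beta_k+\mu_i^k)w_i^k=[(\beta_kI+C)w^{k-1}]_i, \tag{1}$$
$$\mu_i^kz_i^k+[P_k(z^k-z^{k-1})]_i=[(G-\rho_k\Pi)z^{k-1}+m^{k-1}]_i, \tag{2}$$
$$m^k=(1-\tau_k)m^{k-1}+\rho_k\Pi(\mathbf 1-z^k), \tag{3}$$

where $P_k=\beta_kI+\frac23\rho_k\operatorname{diag}(0,1,1,1)$.

## 3. Convergence Analysis

### 3.1 Main assumptions

The following assumptions hold throughout.

- **(A1)** $\tau_k\in[0,1)$, $\rho_k>0$ and $\rho_k\ne3\beta_k$.
- **(A2)** The sequence $\beta_k$ is nondecreasing and $\beta_k\ge2$.

On (P1), the parameter condition (C1) of [1] forces $\beta>2$ and $\rho\le3\beta$. So every choice that it allows with $B_i=I$ is covered, apart from the boundary case $\rho=3\beta$.

### 3.2 Main results

Let $x^*$ be the point $w=0$, $z=\mathbf 1$, and let $g^*=g(x^*)$. We measure the error by

$$E(x):=\sum_{i=0}^3(1-z_i),\qquad E_k:=E(x^k).$$

The first proposition relates $E$ to the usual measures.

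**Proposition 1.**

(a) The only stationary point of (P1) is $x^*$, and $g(x)-g^*\ge0.1\|x-x^*\|^2$ for feasible $x$.

(b) On $X$, the error $E(x)$ lies between two positive constant multiples of $|g(x)-g^*|+\|Ax\|$.

(c) For all $x\in X$ and $\lambda\in\mathbb R^2$, with $\eta=\eta(x,\lambda)$,
$$\|\lambda\|+\langle\lambda,Ax\rangle\le O(1+\eta),\qquad E(x)=O(\eta^2+\|Ax\|),\qquad E(x)=O(\mathrm{Res}(x,\lambda)).$$

**Proof of Prop. 1:** See Appendix A.

Next we show that the projections do not concentrate runs on a thin set. Let $\mathcal M$ be the nine-dimensional manifold of pairs $(x,\lambda)$ with $\|x_i\|=1$ for all $i$.

**Proposition 2.** If $K\ge1$ and $Z$ is a null subset of $\mathcal M$, then the starts with $(x^K,\lambda^K)\in Z$ form a null set.

**Proof of Prop. 2:** See Appendix B.

It remains to study runs that stay near $x^*$. Define

$$\mathcal T:=\{m\in\operatorname{range}\Pi:\ m_i\ge-1.01\ \text{for all } i\},$$
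$$\mathcal T_{\rm in}:=\{m\in\mathcal T:\|m\|^2\le0.03\},\qquad \mathcal T_{\rm out}:=\{m\in\mathcal T:\|m\|^2\ge0.01\}.$$

Let $\varepsilon>0$ be a sufficiently small absolute constant, and fix a nondecreasing sequence $\sigma_k\ge(1+\rho_k)\beta_k$.

**Definition 1.** A run is *trapped* from time $K$ if $\sigma_{k+1}E_k\le\varepsilon$ for all $k\ge K$. It is *settled* from time $K$ if, in addition:

1. $(x^k,\lambda^k)\in\mathcal M$ for all $k\ge K$.
2. Some sequence $(\hat m^k)_{k\ge K}$, lying entirely in $\mathcal T_{\rm in}$ or entirely in $\mathcal T_{\rm out}$, satisfies $\|\hat m^k-m^k\|\le\varepsilon$ and $\|\hat m^{k+1}-\hat m^k\|\le3\varepsilon/\beta_{k+1}$.

**Proposition 3.** If $\sum_k1/\beta_k=\infty$, then the starts whose runs are eventually settled form a null set.

**Proof of Prop. 3:** See Appendix C.

**Proposition 4.** A trapped run with $y_1^0y_2^0y_3^0\ne0$ is eventually settled in each of the following cases.

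(a) $\sigma_{k+1}E_k\to0$ and $\sum_k\rho_kE_k<\infty$.

(b) $\rho_k=\rho$, $\beta_k=\beta$, $\sigma_k=(1+\rho)\beta$, and $\tau_k$ converges.

**Proof of Prop. 4:** See Appendix D.

These propositions give the lower bound for fixed parameters.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Fix $\beta\ge2$ and $\rho>0$ with $\rho\ne3\beta$, and let $\tau_k\in[0,1)$ be any convergent sequence. For almost every start, Algorithm 1 on (P1) satisfies

$$\limsup_{k\to\infty}E_k\ge\frac c{(1+\rho)\beta},\qquad \limsup_{k\to\infty}\ \inf_\lambda\mathrm{Res}(x^k,\lambda)\ge\frac c{(1+\rho)\beta}.$$

**Proof of Theorem 1:** Take $\sigma_k=(1+\rho)\beta$. A run with $\limsup_k(1+\rho)\beta E_k<\varepsilon$ is trapped. By Prop. 4(b), either some $y_i^0$ vanishes or the run is eventually settled. By Prop. 3, such starts form a null set. This proves the first bound. The second follows from Prop. 1(c) after decreasing $c$. ∎

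**Remark 1.** For $\rho<3\beta$, Theorem 1 also holds if the agents act in order and use the newest blocks in the penalty term, with $g$ still linearized at $x^{k-1}$. In (2), $P_k$ becomes $\beta I$ plus the lower triangular part of $\rho\Pi$, including its diagonal. The proof uses only three facts about $P_k$:

- It is triangular, with diagonal entries at least $\beta$.
- Its norm is $O(\beta+\rho)$.
- The matrix $P_k+G-\rho\Pi$ is invertible.

The last fact holds because the symmetric part is at least $(\beta-\rho/6+4-\sqrt{19})I\succ0$.

To draw a consequence for Lyapunov functions, put

$$d^k=x^k-x^{k-1},\qquad \xi^k=\lambda^k-\lambda^{k-1},\qquad \hat\lambda^k=\lambda^{k-1}+\rho_kAx^k.$$

Let $Q_k=\beta_kI+\rho_k(\operatorname{diag}(A_i^\top A_i)-A^\top A)$. The updates of Algorithm 1 say that

$$-\nabla g(x^{k-1})-A^\top\hat\lambda^k-Q_kd^k\in N_X(x^k),\qquad (1+\tau_k)\rho_kAx^k=\xi^k+\tau_k\hat\lambda^k. \tag{4}$$

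Write $\eta_k=\eta(x^k,\hat\lambda^k)$. By Prop. 1(c), either $\langle\hat\lambda^k,Ax^k\rangle\le0$ or $\|\hat\lambda^k\|=O(1+\eta_k)$. Pairing the identity in (4) with $Ax^k$ therefore gives the second of the bounds

$$\eta_k=O\big((\beta_k+\rho_k)\|d^k\|\big),\qquad \rho_k\|Ax^k\|\le\|\xi^k\|+O(\tau_k)(1+\eta_k). \tag{5}$$

The first follows from the inclusion in (4).

**Corollary 1.** There is an absolute constant $c'>0$ with the following property. In the setting of Theorem 1, suppose that

$$\beta\lim_k\tau_k<\frac{c'\rho}{1+\rho}.$$

Then, for almost every start, $\|x^k-x^{k-1}\|+\|\lambda^k-\lambda^{k-1}\|$ does not tend to zero. This includes $\tau_k\equiv0$ and every vanishing discount.

**Proof of Corollary 1:** If $d^k\to0$ and $\xi^k\to0$, then (5) gives $\limsup_k\mathrm{Res}(x^k,\hat\lambda^k)=O(\lim_k\tau_k/\rho)$. For small $c'$, Theorem 1 confines this to a null set of starts. ∎

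Along these runs no Lyapunov function can be both sufficiently decreasing and bounded below in the sense of [1]. Condition (C1) keeps $\tau\beta$ above a positive constant, and for $\rho\ge1$ the corollary shows that such a requirement is necessary.

We now let the parameters grow.

**Theorem 2.** Let $\tau_k\in[0,1)$ be arbitrary, let $\beta_k\ge2$ be nondecreasing, and let $0<\rho_k<3\beta_k$. Suppose that $\log\beta_k/\log k$ has a limit in $[0,\infty]$. For almost every start, Algorithm 1 on (P1) satisfies

$$\limsup_{k\to\infty}k^{2+\delta}E_k=\infty\quad\text{for every }\delta>0.$$

**Proof of Theorem 2:** Consider a run with $y_1^0y_2^0y_3^0\ne0$ and $E_k=O(k^{-2-\delta})$ for some $\delta>0$. Put $p_k=\beta_k+\frac23\rho_k\in[\beta_k,3\beta_k]$. Adding (2) over $i=1,2,3$ gives

$$\sum_{i=1}^3\frac{\mu_i^kz_i^k}{p_k}=\frac{3z_0^{k-1}}{p_k}-\sum_{i=1}^3(z_i^k-z_i^{k-1}).$$

Suppose that $\sum_k1/\beta_k<\infty$. Since $z^k\to\mathbf 1$, summing over $k$ yields $\sum_k\mu_1^k/\beta_k<\infty$. By (1),
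$$|y_1^k|\ge|y_1^0|\prod_{j\le k}(1+\mu_1^j/\beta_j)^{-1},$$
which stays away from zero. This contradicts $E_k\to0$.

Hence $\sum_k1/\beta_k=\infty$. The limit of $\log\beta_k/\log k$ is then at most one, so $\beta_k\le k^{1+o(1)}$. With $\sigma_k=4\beta_k^2$ we get $\sigma_{k+1}E_k\to0$ and $\sum_k\rho_kE_k<\infty$. The run is eventually settled by Prop. 4(a), and Prop. 3 applies. ∎

## 4. Tightness and a Small Example

### 4.1 Parameters that attain the bounds

**Theorem 3.** There are an absolute constant $\bar c$ and an integer $J$ such that the following hold for Algorithm 1 on (P1), from every start.

(a) If $\beta\ge54$, $0<\rho\le\beta$ and $\tau=27/\beta$, then $E_k$ and $\mathrm{Res}(x^k,\hat\lambda^k)$ both have limit superior at most $\bar c/(\rho\beta)$.

(b) Let stage $j=0,1,\dots$ use $\rho=\beta=54\cdot2^j$ and $\tau=27/\beta$ for $J\beta$ iterations. Then $\limsup_kk^2E_k\le\bar c$.

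**Proof of Theorem 3:** See Appendix E.

Part (a) matches Theorem 1 when $\rho\ge1$. The schedule in (b) satisfies the hypotheses of Theorem 2, so the exponent $2$ there is exact.

### 4.2 An example with a large discount

Theorem 3 uses only $\tau\le\frac12$. We prove it directly because [1, Theorem 1], stated for all $\tau\in(0,1)$, fails for $\tau>\frac12$.

Take two agents with $f_i(x_i)=-x_i^2$, $g=0$, $X_i=[-1,1]$ and $x_1+x_2=0$. Let $\rho=\beta=3$. For every $\tau\in(\frac12,1)$, condition (C1) holds with its Lyapunov weight equal to $1$. However,

$$x_1^k=x_2^k=(-1)^k,\qquad \lambda^k=\frac{6(-1)^k}{2-\tau}$$

is a run. Indeed, from $x_1=x_2=1$ each subproblem has derivative $4x_i+6/(2-\tau)>0$ on $[-1,1]$, and the next step is symmetric. The proof in [1, Appendix A] multiplies an inequality by $1-2\tau$, which requires $\tau\le\frac12$.

## 5. Conclusion and Future Work

Slater's condition, quadratic growth and uniqueness of the stationary point do not make proximal ADMM exact, even from a random start. On (P1), for large $\beta$ and $1\le\rho\le\beta$, the best limiting accuracy over convergent discounts has order $1/(\rho\beta)$. Over the schedules of Theorem 2, the best exponent for the error in objective and feasibility is $2$. The discounted update achieves both.

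The example relies on nonunique multipliers, and the lower bounds concern infinitely many iterates, not every iterate. They do not cover general matrices $B_i$, parameters adapted to the run, or a prescribed null set of starts such as $\lambda^0=0$. They also do not settle the question in [3, 5] for the adaptive-penalty scheme studied there. These cases are natural next steps.

## Appendix A. Proof of Proposition 1

Write $\zeta_i=1-z_i$. On $X$ we have $\|w_i\|^2+\zeta_i^2\le2\zeta_i$, so $\|x-x^*\|^2\le2E(x)$. The multilinear function $-2(v_1v_2+v_2v_3+v_3v_1)$ is at most $2$ on $[-1,1]^3$, as one checks at the vertices. Therefore

$$w^\top Cw=\sum_{i=1}^3(0.1v_i^2+0.05y_i^2)-2(v_1v_2+v_2v_3+v_3v_1)\le2.3\max_{1\le i\le3}\|w_i\|^2. \tag{A.1}$$

Use $z_i=z_1+O(\|Ax\|)$ for $i=2,3$, together with $4(1-z_0^2)\ge6\zeta_0$ and $1-z_0z_1\ge\zeta_1-\zeta_0$. This gives

$$g(x)-g^*\ge3\zeta_0+0.7\zeta_1-O(\|Ax\|)\ge0.2E(x)-O(\|Ax\|). \tag{A.2}$$

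Also $|g(x)-g^*|+\|Ax\|=O(E(x))$. This proves (b) and the growth bound in (a).

The point $x^*$ is stationary with $\lambda=0$. Conversely, let $x$ be stationary. Since $(Gz)_0\ge1$, we have $x_0=(0,1)$. Shrinking $w$ is feasible, so $w^\top Cw\ge0$. Let $a$ be the common value of $z_1,z_2,z_3$.

If $|a|<1$, raise $a$ while scaling $w$ in proportion to $\sqrt{1-a^2}$. Along this feasible curve $g$ has derivative $-3+qa$, where $q=w^\top Cw/(1-a^2)\in[0,2.3]$. The derivative is negative, a contradiction. If $a=-1$, then $w=0$ and raising $a$ again decreases $g$. Thus $a=1$ and $x=x^*$.

For (c), every $x'\in X$ satisfies $\langle\nabla g(x)+A^\top\lambda,x'-x\rangle\ge-\eta\|x'-x\|$. For $\lambda\ne0$ we can choose $x'\in X$ with $Ax'=-\lambda/\|\lambda\|$. This gives the first bound.

If the second bound fails, there is a sequence of pairs with $\eta^2+\|Ax\|=o(E)$. Its multipliers are bounded by the first bound. Its limit points are therefore stationary, and $x\to x^*$.

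The normal vector attaining $\eta$ then has blocks $\mu_ix_i$, with $\mu_i\ge0$ and $\mu_i(1-\|x_i\|^2)=0$. The $z$-components of the residual give $\mu_0\to11$ and $\mu_1+\mu_2+\mu_3\to3$. Pairing its $w$-components with $w$ gives

$$\sum_{i=0}^3\mu_i(1-z_i^2)\le w^\top Cw+\eta\|w\|=w^\top Cw+o(E).$$

Since $\zeta_2$ and $\zeta_3$ equal $\zeta_1+o(E)$, (A.1) yields $22\zeta_0+6\zeta_1\le4.6\zeta_1+o(E)$. This contradicts $E=\zeta_0+3\zeta_1+o(E)$. The third bound follows from the second because $E$ is bounded. ∎

## Appendix B. Proof of Proposition 2

Starts with some $y_i^0=0$ form a null set. Fix signs for $y_0,\dots,y_3$. Let $\Omega\subset\mathbb R^{11}\times\mathbb R^2$ be the connected open set of all pairs with these signs, including pairs with $x\notin X$.

**Analytic branches.** Given the previous state in $\Omega$, equations (1) and (2) express $x_i^k$ as a function of $\mu_i^k\in(-\beta_k,\infty)$. The denominators are $\beta_k+\mu_i^k$ for $w_i^k$ and $(P_k)_{ii}+\mu_i^k$ for $z_i^k$. The numerator of $y_i^k$ is nonzero and has the sign of $y_i^{k-1}$. Hence $\|x_i^k\|^2$ decreases from $\infty$ to $0$ with negative derivative.

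The equation $\|x_i^k\|=1$ thus has a unique root $\mu_i^k>-\beta_k$, which is analytic on $\Omega$. Call this choice the *sphere branch*, and call $\mu_i^k=0$ the *free branch*. Any choice of branches for the four agents, followed by the dual update, defines an analytic map $\Omega\to\Omega$.

A true run follows the sphere branch when $\|x_i^k\|=1$, and the free branch otherwise. There are finitely many patterns of branches up to time $K$. Fix one whose last step uses four sphere branches, and let $\Phi:\Omega\to\mathcal M$ be the composite map. It suffices to show that $\Phi^{-1}(Z)$ is null.

**Rank at one point.** Consider a point of $\Omega$ with $v=0$, $z=0$ and $\lambda=0$. Every branch preserves these equations. At such points the numerators of $v^k$ and $z^k$ vanish, so changes in $\mu^k$ do not affect $(v^k,z^k,\lambda^k)$ to first order.

The derivative of one step in the variables $(v,z,\lambda)$ is therefore composed of the maps

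$$v\mapsto\operatorname{diag}(\beta_k+\mu_i^k)^{-1}\big((\beta_k+1.1)I-\mathbf 1\mathbf 1^\top\big)v,$$
$$(z,\lambda)\mapsto\Big((P_k+\operatorname{diag}\mu^k)^{-1}\big((P_k+G-\rho_k\Pi)z-A^\top\lambda\big),\ \lambda\Big),$$
$$(z,\lambda)\mapsto\big(z,\ (1-\tau_k)\lambda+\rho_kAz\big).$$

The first is invertible because $\beta_k\ge2$, and the third because $\tau_k<1$. For the second, $P_k+G-\rho_k\Pi$ acts as $\beta_k-\rho_k/3\ne0$ on $\operatorname{range}\Pi$. It is positive definite on the orthogonal complement.

Thus the analytic function $\det\partial(v^K,z^K,\lambda^K)/\partial(v^0,z^0,\lambda^0)$ is nonzero at this point, and hence almost everywhere on $\Omega$. Where it is nonzero, $\Phi$ has rank $9$ and is a submersion into $\mathcal M$. By local coordinates and Fubini's theorem, the preimage of a null set under a submersion is null. ∎

## Appendix C. Proof of Proposition 3

Put $t_k=1/\beta_k$ and $\iota=\lim_kt_k\in[0,\frac12]$. A run that is trapped or settled from one time is so from every later time. We may therefore assume that $|t_k-\iota|\le\varepsilon$ for $k\ge K$.

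For $m\in\mathcal T$, let $M(m)$ be the diagonal matrix that multiplies $w_i$ by $h_i+m_i$. Set

$$H(m)=M(m)-C,\qquad D(m)=I+\iota M(m).$$

These matrices and $D^{-1}$ are uniformly bounded and Lipschitz in $m$, and $D\succ0$.

**Step 1: trapped runs.** For $k>K$, both $E_k$ and $E_{k-1}$ are at most $\varepsilon/\sigma_k$, and $\beta_k+\rho_k\le\sigma_k$. So (2) gives $0\le\mu_i^kz_i^k=h_i+m_i^{k-1}+O(\varepsilon)$. Hence

$$m^{k-1}\in\mathcal T,\qquad \mu^k=h+m^{k-1}+O(\varepsilon). \tag{C.1}$$

Substituting in (1), with $D$ and $H$ evaluated at $m^{k-1}$, we get

$$w^k=w^{k-1}-t_kD^{-1}Hw^{k-1}+O(\varepsilon t_k\|w^{k-1}\|). \tag{C.2}$$

**Step 2: spectra.** The $v$-block of $H(m)$ is $H_v=\operatorname{diag}(m_1,m_2,m_3)-0.1I+\mathbf 1\mathbf 1^\top$. The remaining diagonal entries are $11$ and $0.95+m_i$ for $i=1,2,3$. The compression of $H_v$ to $\mathbf 1^\perp$ has trace $-0.2$. So $H(m)$ always has an eigenvalue at most $-0.1$.

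On $\mathcal T$ we have $m_1+m_2+m_3=0$ and $\|m\|\le1.01\sqrt6$. Therefore

$$|m_1m_2m_3|\le\frac{\|m\|^3}{3\sqrt6}\le0.34\|m\|^2,\qquad \det H_v=m_1m_2m_3-0.45\|m\|^2+0.029.$$

It follows that

$$H_v\text{ is invertible unless }0.03<\|m\|^2<0.3. \tag{C.3}$$

Define $S(m)=H(m)+sD(m)$. On each of $\mathcal T_{\rm in}$ and $\mathcal T_{\rm out}$ we choose $s>0$ so that $S$ is invertible and has a negative eigenvalue.

- On $\mathcal T_{\rm in}$, the matrix $H$ is invertible, so a small absolute constant $s$ works.
- On $\mathcal T_{\rm out}$, take $s=0.1/(1+\iota)\ge\frac1{15}$ and put $a=1+s\iota\le\frac{31}{30}$. The $v$-block of $S$ is $a\operatorname{diag}(m_1,m_2,m_3)+\mathbf 1\mathbf 1^\top$. Its determinant is $a^2(am_1m_2m_3-\frac12\|m\|^2)<0$. The remaining diagonal entries are at least $-0.01a+s-0.05>0$.

By compactness in $(m,\iota)$, we have $\|S^{-1}\|=O(1)$ in both cases.

**Step 3: one step of the quadratic form.** Let $s$ be as above or zero. Put $t=t_k$ and $q=D^{-1}Su$, with all matrices evaluated at $m$. For $\bar u=u-tD^{-1}Hu=(1+st)u-tq$, expansion gives

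$$\bar u^\top S\bar u=(1+st)^2u^\top Su-t\,q^\top\big((2+st)D-tH\big)q.$$

Here $2D-tH=2I+\iota(M+C)+O(\varepsilon)\succeq I$, since $M+C\succeq-1.91I$. Consequently, if $u'=\bar u+tr$ and $m'\in\mathcal T$ satisfies $\|m'-m\|\le3\varepsilon t$, then

$$u'^\top S(m')u'\le(1+st)^2u^\top Su-c_1t\|Su\|^2+t\,O\big(\|u\|\|r\|+\|r\|^2+\varepsilon\|u\|^2\big). \tag{C.4}$$

**Step 4: comparing two runs.** Use $(w,\lambda)$ as coordinates on the part of $\mathcal M$ where all $z_i>0$. Let $Z_K$ be the set of states at time $K$ whose continuations are trapped from time $K$ and stay in $\mathcal M$. It is closed, because the updates are continuous.

Take a state in $Z_K$ whose continuation is settled from time $K$, with reference sequence $\hat m^k$. Take any second state in $Z_K$ and mark its continuation by tildes. Put

$$u^k=w^k-\tilde w^k,\qquad \ell_k=\|\lambda^k-\tilde\lambda^k\|/\sqrt{\sigma_k},\qquad n_k=\|u^k\|+\ell_k.$$

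Let $k>K$ and $j\in\{k-1,k\}$. Both $\|w^j\|$ and $\|\tilde w^j\|$ are $O(\sqrt{\varepsilon/\sigma_k})$. Since $z_i=\sqrt{1-\|w_i\|^2}$, we get $\|z^j-\tilde z^j\|=O(\sqrt{\varepsilon/\sigma_k})\|u^j\|$. Subtracting the two copies of (2) then gives

$$\|\mu^k-\tilde\mu^k\|\,\|\tilde w^k\|=O\big(\sqrt\varepsilon\,\ell_{k-1}+\varepsilon\|u^{k-1}\|+\varepsilon\|u^k\|\big).$$

Subtracting the two copies of (1) gives

$$(\beta_k+\mu_i^k)u_i^k=[(\beta_kI+C)u^{k-1}]_i-(\mu_i^k-\tilde\mu_i^k)\tilde w_i^k.$$

Thus $\|u^k\|=O(n_{k-1})$. With $D$ and $H$ evaluated at $\hat m^{k-1}$, we obtain

$$u^k=u^{k-1}-t_kD^{-1}Hu^{k-1}+O(\sqrt\varepsilon\,t_kn_{k-1}),\qquad \ell_k\le\ell_{k-1}+O(\sqrt\varepsilon\,t_kn_{k-1}).$$

The last bound uses the dual update, the monotonicity of $\sigma_k$, and $\rho_k/\sigma_k\le t_k$.

Define $W_k=-(u^k)^\top S(\hat m^k)u^k-\ell_k^2$. By (C.4), for small $\varepsilon$,

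$$W_k-(1+st_k)^2W_{k-1}\ge t_k\Big(c_1\|S(\hat m^{k-1})u^{k-1}\|^2+2s\ell_{k-1}^2-O(\sqrt\varepsilon)\,n_{k-1}^2\Big)\ge0.$$

If $W_K>0$, then $W_k\to\infty$, because $\sum_kt_k=\infty$. This is impossible, since $u^k$ is bounded.

So $Z_K$ misses the open cone $\{W_K>0\}$ with vertex at the settled state. This cone is nonempty because $S$ has a negative eigenvalue. No settled state is therefore a density point of $Z_K$. By Lebesgue's density theorem, the states settled from time $K$ form a null subset of $\mathcal M$. Apply Prop. 2 and take the union over $K$. ∎

## Appendix D. Proof of Proposition 4

We use Steps 1–3 of Appendix C, which do not require $\sum_k1/\beta_k=\infty$.

**(a)** By (3), $\|m^k\|\le(1-\tau_k)\|m^{k-1}\|+\rho_kE_k$. Hence $\sum_k\tau_k\|m^{k-1}\|<\infty$, and $m^k$ converges to some $\bar m\in\mathcal T$. By (2), $\mu^k\to h+\bar m$.

For $i=1,2,3$, equation (1) reads

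$$y_i^k=\frac{\beta_k+0.05}{\beta_k+\mu_i^k}\,y_i^{k-1}.$$

If $1+\bar m_i<0.05$, then $|y_i^k|$ is positive and eventually nondecreasing, contradicting $E_k\to0$. So all four $\mu_i^k$ are eventually positive, and the run stays in $\mathcal M$. Take $\hat m^k=\bar m$.

**(b)** We first show that, for all large $k$,

$$\|m^k-m^{k-1}\|\le\tau_k\|m^{k-1}\|+\rho E_k\le3\varepsilon/\beta. \tag{D.1}$$

We have $\rho E_k\le\varepsilon/\beta$. If $\tau_k\to0$, the claim follows because $m^k$ is bounded. If $\tau_k\to\tau>0$, then (3) gives $\limsup_k\|m^k\|\le\varepsilon/(\beta\tau)$, and it follows again. From now on we consider only such large $k$.

Put $\zeta_i=1-z_i^k$ and $\omega_i=1-\|x_i^k\|^2\ge0$, so that $2\zeta_i=\|w_i^k\|^2+\omega_i+\zeta_i^2$. If $\omega_i>0$, then $\mu_i^k=0$, and (C.1) and (D.1) force $m_i^k\le-\frac12$. Therefore (3) gives

$$\|m^k\|^2-\|m^{k-1}\|^2\le2\rho\langle m^k,\zeta\rangle\le\rho\Big((w^k)^\top\big(M(m^k)-M(0)\big)w^k-\tfrac12\sum_i\omega_i+O(E_k^2)\Big).$$

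Let $U_k=(w^k)^\top H(m^k)w^k$. By (C.2), and (C.4) with $s=0$,

$$\beta(U_{k+1}-U_k)\le-c_1\|H(m^k)w^k\|^2+O(\varepsilon\|w^k\|^2).$$

Suppose that $m\in\mathcal T$ and $\|m\|^2\notin(0.03,0.3)$. By (C.3), the kernel of $H(m)$ is spanned by the coordinates $y_i$ with $m_i=-0.95$. On this kernel $M(m)-M(0)$ is negative definite. Hence

$$M(m)-M(0)-\gamma c_1H(m)^2\prec0$$

for large $\gamma$. By compactness, one absolute constant $\gamma$ makes this uniform over all such $m$.

Define $V_k=\|m^{k-1}\|^2+\gamma\rho\beta U_k$. For small $\varepsilon$, the last three displays yield

$$V_{k+1}\le V_k-c_2\rho E_k\qquad\text{whenever }\|m^k\|^2\notin(0.03,0.3). \tag{D.2}$$

Moreover, $V_k$ and $V_{k+1}$ both equal $\|m^k\|^2+O(\varepsilon)$. There are three cases.

1. *We always have $\|m^k\|^2\ge0.3$.* Then (D.2) gives $\sum_kE_k<\infty$, and part (a) applies.
2. *At some time $\|m^k\|^2<0.01$.* Then $V_k<0.02$. Whenever $V_j<0.02$, we have $\|m^j\|^2<0.03$ and so $V_{j+1}\le V_j$. The multiplier therefore stays in $\mathcal T_{\rm in}$.
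3. *Neither case holds.* Then $m^k$ stays in $\mathcal T_{\rm out}$, and $V_k<0.35$ at some time. This bound persists, since at each step either (D.2) applies or $V_{j+1}\le0.3+O(\varepsilon)$.

In cases 2 and 3 we eventually have $\|m^k\|^2<0.4$. By (C.1), all $\mu_i^k$ are then positive, so the run stays in $\mathcal M$. By (D.1), it is settled with $\hat m^k=m^k$. ∎

## Appendix E. Proof of Theorem 3

The two descent inequalities below follow the approach of [1]. Let steps $k-1$ and $k$ use the same parameters, with $\rho\le\beta$ and $\tau=27/\beta\le\frac12$. Then $\frac23\beta I\preceq Q\preceq2\beta I$.

Put $\nu^k=\nabla g(x^{k-1})+A^\top\hat\lambda^k+Qd^k$. By (4),

$$\langle\nu^k,d^k\rangle\le0\le\langle\nu^{k-1},d^k\rangle. \tag{E.1}$$

**(a)** We have $\langle\nu^k-(1-\tau)\nu^{k-1},d^k\rangle\le0$ and $\hat\lambda^k-(1-\tau)\hat\lambda^{k-1}=\rho A(x^k+\tau x^{k-1})$. The gradient, multiplier and proximal parts of this inner product are at least, respectively,

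$$\tau\big(g(x^k)-g(x^{k-1})\big)+\tfrac{9(1-\tau)}2\big(\|d^k\|^2-\|d^{k-1}\|^2\big)-9\|d^k\|^2,$$
$$\tfrac{(1+\tau)\rho}2\big(\|Ax^k\|^2-\|Ax^{k-1}\|^2\big),$$
$$\tau\|d^k\|_Q^2+\tfrac{1-\tau}2\big(\|d^k\|_Q^2-\|d^{k-1}\|_Q^2\big).$$

Dividing their sum by $\tau$, we find that

$$T_k:=g(x^k)-g^*+\frac{(1+\tau)\rho}{2\tau}\|Ax^k\|^2+\frac{1-\tau}{2\tau}\|d^k\|_{Q+9I}^2$$

satisfies $T_k\le T_{k-1}-\frac\beta3\|d^k\|^2$. Since $T_k$ is bounded below, $d^k\to0$. Then $\xi^k=(1-\tau)\xi^{k-1}+\rho Ad^k\to0$. Now (5) and Prop. 1(c) prove (a).

**(b)** Let $\rho=\beta$. Since $\tau\le\frac12$,

$$\rho\langle\hat\lambda^k-\hat\lambda^{k-1},Ad^k\rangle=\langle\xi^k+\tau\xi^{k-1},\xi^k-(1-\tau)\xi^{k-1}\rangle\ge\big(\tfrac12-\tau^2\big)\big(\|\xi^k\|^2-\|\xi^{k-1}\|^2\big)+\tau\|\xi^k\|^2.$$

Define $R_k=\frac{1-2\tau^2}{2\rho}\|\xi^k\|^2+\frac12\|d^k\|^2_{Q+9I}$. As in [1, Prop. 1], the inequality $\langle\nu^k-\nu^{k-1},d^k\rangle\le0$ gives

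$$R_k\le R_{k-1}+9\|d^k\|^2-\frac\tau\rho\|\xi^k\|^2.$$

Set $\Lambda_k=T_k+\frac\beta{54}R_k$ and $Y_k=\beta^2\|d^k\|^2+\|\xi^k\|^2$. Within a stage we then have $\Lambda_k\le\Lambda_{k-1}-Y_k/(6\beta)$.

By (5) and Prop. 1(c),

$$\beta\|Ax^k\|=O\big(\sqrt{Y_k}+\beta^{-1}\big),\qquad E_k=O(Y_k+\beta^{-2}). \tag{E.2}$$

Together with (A.2) and Prop. 1(b), these give $cY_k-O(\beta^{-2})\le\Lambda_k\le O(Y_k+\beta^{-2})$. So the excess of $\Lambda_k$ over a constant multiple of $\beta^{-2}$ contracts geometrically. If $k_1$ is the first step of a stage, then throughout that stage

$$Y_k=O\big(e^{-c'(k-k_1)/\beta}\,Y_{k_1}+\beta^{-2}\big). \tag{E.3}$$

Now let step $k$ be the first step of the next stage, with weight $2\beta$ and discount $\tau/2$. Inequality (E.1) still holds when each step uses its own matrix $Q$, and

$$\hat\lambda^k-\hat\lambda^{k-1}=\xi^{k-1}+\beta Ax^{k-1}+2\beta Ad^k.$$

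Hence $\langle\nu^k-\nu^{k-1},d^k\rangle\le0$ and (E.2) give $\beta\|d^k\|=O(\sqrt{Y_{k-1}}+\beta^{-1})$. The same bound holds for $\xi^k=2\beta Ax^k-\frac\tau2\lambda^{k-1}$, because $\tau\lambda^{k-1}=\beta Ax^{k-1}-(1-\tau)\xi^{k-1}$. Thus $Y_k=O(Y_{k-1}+\beta^{-2})$.

Let $b_j$ be the value of $\beta^2Y_k$ at the first step of stage $j$. For a large absolute integer $J$, the last bound and (E.3) give $b_{j+1}\le\frac12b_j+O(1)$. By (E.2) and (E.3), $\limsup_k\beta_k^2E_k=O(1)$. Since $k\le2J\beta_k$, part (b) follows. ∎
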